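\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{bm}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lm}{\operatorname{lm}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Psc}{P_{\mathrm{SC}}}

\begin{document}
\title{The Worst Information Bit of Decreasing Polar Codes under Arbitrary Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation-based successive cancellation (SC) decoding usually draws its permutations from the affine automorphism group. With dynamic frozen bits, however, any of the $N!$ coordinate permutations can be used, and the information set changes with the permutation. We ask whether it can become better. We prove that for every decreasing monomial code and every permutation, each original information bit is at least as reliable, in the universal partial order, as some information bit of the permuted code. Hence no fixed permutation lowers the SC error probability of such a code on a symmetric channel by a factor larger than the code dimension, and none raises its SC threshold on the erasure channel. A counting version of the theorem applies to ensembles of list decoders. It implies, for example, that on a fixed noisy symmetric channel, Reed-Muller codes of any positive limiting rate need total list size $2^{\Omega(N)}$, whichever permutations are chosen in advance.
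\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve the capacity of binary symmetric-output channels under successive cancellation (SC) decoding. Like Reed-Muller (RM) codes, they are decreasing monomial codes \cite{bardet}: their information sets respect a partial order of the synthetic channels that holds for all symmetric channels \cite{bardet,schurch}.

At finite length, SC decoding is improved by keeping a list of paths (SCL) \cite{tal}, or by permutation-based SC (PSC) decoding, which runs several decoders on permuted copies of the received word. The permutations are usually stage permutations \cite{hussami,kamenev} or automorphisms \cite{ae}. The automorphisms of a decreasing code include the lower-triangular affine (LTA) group \cite{bardet} and a block lower-triangular affine (BLTA) group \cite{blta}. Li \emph{et al.} \cite{li} proved that there are no other affine automorphisms. Non-affine ones are studied in \cite{pillet,ma}.

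A permutation outside the automorphism group can still be used, because every linear code of length $N=2^n$ is a polar code with dynamic frozen bits \cite{trifonov}. For general linear codes the choice of permutation matters, and good ones are found by computer search \cite{lin}. For decreasing codes there is a specific reason to look for one. Ivanov and Urbanke showed that large BLTA blocks conflict with the reliability order \cite{iu2}, and that highly symmetric codes need exponential lists, under all stage permutations, when their rate exceeds the capacity of the first synthetic channel $W^-$ \cite{iu1}. This leaves the following question. \emph{Can some other permutation, affine or not, give a decreasing code a better information set?} For instance, could an RM code be a good polar code with dynamic frozen bits, written in the wrong order? To our knowledge this has not been studied. The nearest result we know that covers all permutations concerns a different measure: the standard order minimizes the trellis state complexity of RM codes \cite{kasami}.

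In this paper, we prove that no permutation improves the worst information bit of a decreasing monomial code (Theorem 1), together with a counting version (Theorem 2). On symmetric channels, and among permutations fixed in advance, the natural order is therefore optimal for SC decoding up to a factor of the code dimension, and its erasure threshold is exactly optimal (Theorem 3). We also determine when an ensemble of subexponential size can retain the transmitted codeword, and find that the natural order suffices whenever this is possible (Theorem 4). Section II gives the background, Section III contains the statements and proofs, and Section IV concludes.

\section{Background}

\subsection{Polar Codes as Monomial Codes}
Let $N=2^n$ and $[i,j]=\{i,\dots,j\}$. A word of length $N$ is a function $f:\F^n\to\F$. It has a unique expansion in the monomials $x_S=\prod_{i\in S}x_i$, $S\subseteq[0,n-1]$. We identify $x_S$ with $S$, and write $S<T$ if $\sum_{i\in S}2^i<\sum_{i\in T}2^i$. The leading monomial $\lm(f)$ of $f\neq0$ is the largest monomial in its expansion. The coefficients of $f$ are the inputs of the polar transform, and SC decoding visits them from the largest monomial to the smallest.

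Throughout, $W$ is a symmetric binary-input memoryless channel with a finite output alphabet. Its capacity, Bhattacharyya parameter and maximum-likelihood bit error probability are $I(W)$, $Z(W)$ and $P_e(W)$. Put $\theta(W)=1-2P_e(W)$. We use the standard relations
\begin{gather}
\sum_y\max_x W(y|x)=1+\theta(W),\qquad \theta(W^-)=\theta(W)^2,\label{eq:theta}\\
I(W)\le\theta(W)\le\sqrt{1-Z(W)^2},\qquad P_e(W)\le Z(W).\label{eq:ineq}
\end{gather}

For $T\subseteq[n-k,n-1]$, the channel $W_T^{(k)}$ is obtained from $W$ by $k$ polarization steps, indexed by $i=n-1,\dots,n-k$ in this order. Step $i$ is the minus transform if $i\in T$, and the plus transform otherwise. The synthetic channel of $x_S$ is $W_S=W_S^{(n)}$.

The average capacity of the $2^k$ channels $W_T^{(k)}$ is $I(W)$. For fixed $0<\beta<1/2$ and $k\to\infty$, the fraction of them with $Z\le2^{-2^{\beta k}}$ tends to $I(W)$ \cite{at}, and the fraction with $Z\ge1-2^{-2^{\beta k}}$ tends to $1-I(W)$ \cite{ku}.

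\subsection{Decreasing Monomial Codes}
Write $S_{\ge j}=S\cap[j,n-1]$. The partial order of \cite{bardet,schurch} is
$$S\preceq T\iff |S_{\ge j}|\le|T_{\ge j}|\ \text{ for all } j.$$
Equivalently, some injection from $S$ to $T$ maps every index to an index at least as large. If $S\preceq T$, then $W_T$ is degraded with respect to $W_S$ \cite{bardet,schurch}. The same holds for the channels of any depth $k$.

A set $M$ of monomials is decreasing if $T\in M$ and $S\preceq T$ imply $S\in M$. Its span is the decreasing monomial code $C(M)$. We assume $K=|M|\ge1$.

\subsection{Information Sets of Permuted Codes}
The information set of a linear code $C$ of length $N$ is
$$\cI(C)=\{\lm(f): f\in C,\ f\ne0\}.$$
It has $\dim C$ elements. Every coefficient outside $\cI(C)$ is a linear function of earlier coefficients, that is, a dynamic frozen bit \cite{trifonov}. For a permutation $\pi$ of $\F^n$, put $\pi(f)=f\circ\pi$ and
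$$M^\pi=\cI\big(\pi(C(M))\big).$$
For example, let $n=3$, $M=\{1,x_0,x_1,x_2\}$ and $\pi(x)=(x_0+x_1x_2,x_1,x_2)$. Then $M^\pi=\{1,x_1,x_2,x_1x_2\}$.

For decreasing $M$, the affine case $\pi(x)=\bm{A}x+\bm{b}$ is handled by the triangular row and column operations used in \cite{li}. They give the Bruhat decomposition $\bm{A}=\bm{L}_1\bm{P}\bm{L}_2$, with $\bm{L}_1,\bm{L}_2$ lower triangular and $\bm{P}$ a permutation matrix. LTA maps preserve both $C(M)$ and leading monomials, so $M^\pi$ is $M$ with its variables permuted by $\bm{P}$. The example shows that this description fails for non-affine permutations.

\subsection{Permutation-based SC Decoding}
A uniformly chosen codeword is sent over $W$, and $y$ is received. A \emph{prefix} of length $i$ is an assignment of the first $i$ coefficients in decoding order. Its \emph{metric} is $\sum_fW^N(y|f)$, summed over all words of length $N$ with that prefix.

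A \emph{successive list decoder of size $L$} extends its prefixes one coefficient at a time, as allowed by the code, and keeps at most $L$ of them. Its choice at step $i$ may be any function of the metrics of prefixes of length at most $i$ and of independent randomness. SCL decoding is an example. So is SC decoding, with $L=1$ and ties broken by a fair coin. We write $\Psc(\pi,W)$ for the SC block error probability of $\pi(C(M))$.

An \emph{ensemble of size $L$} consists of permutations $\pi_1,\pi_2,\dots$, fixed in advance, and a successive list decoder for each code $\pi_t(C(M))$, with list sizes summing to at most $L$. Decoder $t$ works on $\pi_t(y)$, and its outputs are permuted back. A decoder or ensemble \emph{covers} if the transmitted codeword is among its final candidates. No final selection rule can succeed otherwise.

\section{Analysis on Permutations of Decreasing Monomial Codes}
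In this section, we first compare $M^\pi$ with $M$ for an arbitrary $\pi$, and then apply the comparison to decoding.

\subsection{Notations and Definitions}
For $X\subseteq\F^n$, let $\wt_X(f)$ be the number of points of $X$ at which $f=1$. Let $\cP_S$ be the span of all $x_B$ with $B\preceq S$.

Given a depth $0\le k\le n$, put $j=n-k$. We call $S_{\ge j}$ the \emph{upper part} of $S$. For a set $M$ of monomials and $T\subseteq[j,n-1]$, let
$$K_T(M)=|\{S\in M: S_{\ge j}=T\}|.$$
Every word can be written as
$$f=\sum_{U\subseteq[j,n-1]}f_U(x_0,\dots,x_{j-1})\,x_U,$$
and the upper part of $\lm(f)$ is the largest $U$ with $f_U\ne0$. For $b\in\F^j$, the restriction of $f$ to $Y_b=\{b\}\times\F^k$ is the word of length $2^k$ with coefficients $f_U(b)$. The \emph{constituent codes} of a linear code $C$ are
$$C_T=\{f_T: f\in C,\ f_U=0\text{ for all }U>T\}.$$
They have length $2^j$. Comparing leading monomials gives $\dim C_T=K_T(\cI(C))$.

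\subsection{Analysis on Information Sets}
Our main result is the following.

\begin{theo}
Let $C(M)$ be a decreasing monomial code and let $\pi$ be any permutation of its coordinates. For every $S\in M$ there exists $T\in M^\pi$ with $S\preceq T$.
\end{theo}

Thus, on every symmetric channel, the identity minimizes $\max_{T\in M^\pi}Z(W_T)$ over all $N!$ permutations. The same is true with $P_e$ or $1-I$ in place of $Z$. The theorem also decides when one decreasing code can be permuted into another.

\begin{cor}
Let $M$ and $D$ be decreasing. Then $C(M)$ is permutation equivalent to a subcode of $C(D)$ if and only if $M\subseteq D$. The condition remains necessary when $C(D)$ is replaced by any linear code with information set $D$.
\end{cor}
\begin{proof}
If $\pi(C(M))$ lies in a code with information set $D$, then $M^\pi\subseteq D$. By \textbf{Theorem 1}, $M\subseteq D$. Conversely, $M\subseteq D$ gives $C(M)\subseteq C(D)$.
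\end{proof}

We derive \textbf{Theorem 1} from a counting statement.

\begin{theo}
Let $M$ be decreasing, let $\pi$ be any permutation, and let $0\le k\le n$. For every $Q\subseteq[n-k,n-1]$,
$$\sum_{\substack{T\subseteq[n-k,n-1]\\ Q\preceq T}}K_T(M^\pi)\ \ge\ 2^{-k-1}K_Q(M).$$
\end{theo}

\begin{proof}[Proof of \textbf{Theorem 2} $\Rightarrow$ \textbf{Theorem 1}]
Take $k=n$ and $Q=S$. The right side is positive, and the left side counts the $T\in M^\pi$ with $S\preceq T$.
\end{proof}

The proof of \textbf{Theorem 2} uses three lemmas. The first collects standard facts. The second is the main step. It concerns an arbitrary set of coordinates and uses only the size of that set, which is why no assumption on $\pi$ is needed.

\begin{Le}
(a) $\cP_S$ is the span of the products $\prod_{i\in S}\ell_i$, where $\ell_i$ is an affine function of $x_0,\dots,x_i$.

(b) A nonzero word $f$ of length $2^n$ has weight at least $2^{n-|\lm(f)|}$.
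\end{Le}
\begin{proof}
(a) In a monomial $x_B$ of the expanded product, each variable comes from its own factor $\ell_i$, whose index is at least as large. So $B\preceq S$. Conversely, an injection witnessing $B\preceq S$ writes $x_B$ as such a product, with the unused factors equal to $1$.

(b) Write $f=g+x_{n-1}h$, with $g,h$ free of $x_{n-1}$. If $h=0$, the weight of $f$ is twice that of $g$, and $\lm(f)=\lm(g)$. Otherwise it is at least the weight of $h$, and $\lm(f)=\lm(h)\cup\{n-1\}$. Induction on $n$ gives the bound.
\end{proof}

\begin{Le}
Let $0\le j\le n$, $S\subseteq[j,n-1]$ and $s=|S|$. Let $X$ be any subset of $\F^n$ with $|X|\le2^{n-j}$. Then $\cP_S$ is spanned by words $f$ with
\begin{equation}\label{eq:light}
\wt_X(f)<2^{n-j-s+1}.
\end{equation}
\end{Le}
\begin{proof}
Let $\varphi$ be a nonzero linear functional on $\cP_S$. It suffices to find $f\in\cP_S$ that satisfies (\ref{eq:light}) and $\varphi(f)=1$. We use induction on $s$, for all $j$ and $X$ at once. If $s=0$, take $f=1$.

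Let $s\ge1$ and $S'=S\setminus\{\min S\}\subseteq[j+1,n-1]$. For $i<j$ and $c\in\F$, \textbf{Lemma 1}(a) gives $(x_i+c)\cP_{S'}\subseteq\cP_S$. So
$$\varphi_{i,c}(g)=\varphi\big((x_i+c)g\big)$$
is a linear functional on $\cP_{S'}$.

\emph{Case 1}: For some $i<j$, both $\varphi_{i,0}$ and $\varphi_{i,1}$ are nonzero.

Choose $c$ so that $X'=X\cap\{x_i+c=1\}$ has at most $2^{n-j-1}$ points. Apply the induction hypothesis to $j+1$, $S'$, $X'$ and $\varphi_{i,c}$. It gives $g\in\cP_{S'}$ with $\varphi_{i,c}(g)=1$ and $\wt_{X'}(g)<2^{n-j-s+1}$. Take $f=(x_i+c)g$.

\emph{Case 2}: For every $i<j$ there is $c_i$ with $\varphi_{i,c_i}=0$. This includes the case $j=0$.

Let $\Lambda$ be the span of the functions $x_i+c_i$, $i<j$, and let $Y$ be their common zero set. Then
\begin{equation}\label{eq:kill}
\varphi(\lambda g)=0\quad\text{for all }\lambda\in\Lambda,\ g\in\cP_{S'}.
\end{equation}
We also have
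\begin{equation}\label{eq:drop}
B\preceq S,\ i\in B\ \Longrightarrow\ B\setminus\{i\}\preceq S',
\end{equation}
because $S'_{\ge t}=S_{\ge t}$ for $t>\min S$, and $|S'_{\ge t}|=s-1\ge|B|-1$ for $t\le\min S$.

Choose $B\preceq S$ of minimum size with $\varphi(x_B)=1$. If $B$ contained an index $i<j$, then (\ref{eq:kill}) and (\ref{eq:drop}) would give $\varphi(x_B)=c_i\varphi(x_{B\setminus\{i\}})=0$. Hence $B\subseteq[j,n-1]$.

Enlarge $B$ to a set $D$ of size $s$ by adding the smallest unused indices of $[j,n-1]$. We claim that $D\preceq S$. For $t\le j$, both $D_{\ge t}$ and $S_{\ge t}$ have size $s$. Let $t>j$. If no added index is at least $t$, then $D_{\ge t}=B_{\ge t}$. Otherwise $[j,t-1]\subseteq D$, and $|D_{\ge t}|=s-(t-j)\le|S_{\ge t}|$. This proves the claim.

The monomial $x_B$ is the sum of the products $\prod_{i\in D}(x_i+e_i)$ over all binary $(e_i)$ that vanish on $B$. So one such product $f_0$ has $\varphi(f_0)=1$. Keep its constants $e_i$, choose $\lambda_i\in\Lambda$ independently and uniformly, and put
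$$f=\prod_{i\in D}(x_i+e_i+\lambda_i).$$
By \textbf{Lemma 1}(a), $f\in\cP_D\subseteq\cP_S$, and $f+f_0$ is a sum of terms $\lambda_ig$ with $g\in\cP_{D\setminus\{i\}}$. By (\ref{eq:kill}) and (\ref{eq:drop}), $\varphi(f)=1$ for every choice of the $\lambda_i$.

On $Y$ we have $f=f_0$, and $f_0$ has exactly $2^{n-j-s}$ ones there. At a point outside $Y$, the values of the $\lambda_i$ are independent uniform bits, so $f=1$ with probability $2^{-s}$. Therefore
$$\mathbb{E}\,\wt_X(f)=\wt_{X\cap Y}(f_0)+2^{-s}|X\setminus Y|.$$
Each term is at most $2^{n-j-s}$. If the second term attains this value, then $X\cap Y$ is empty and the first term is zero. So the expectation is strictly less than $2^{n-j-s+1}$, and some choice satisfies (\ref{eq:light}).
\end{proof}

\begin{Le}
Let $S$ be a monomial, $h$ a nonzero word and $\pi$ a permutation. Let $T$ be the largest leading monomial of a word in $\pi(h\cP_S)$. Then $S\preceq T$.
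\end{Le}
\begin{proof}
Fix $j$, and put $s=|S_{\ge j}|$ and $U=T_{\ge j}$. By the choice of $T$, every $f\in\pi(h\cP_S)$ has $f_{U'}=0$ for all $U'>U$. Moreover, for some $b\in\F^j$ the functional $f\mapsto f_U(b)$ is nonzero on $\pi(h\cP_S)$.

Let $X=\pi(Y_b)$, so that $|X|=2^{n-j}$. By \textbf{Lemma 1}(a), $h\cP_S$ is spanned by words $hg'g$ with $g'\in\cP_{S\setminus S_{\ge j}}$ and $g\in\cP_{S_{\ge j}}$. By \textbf{Lemma 2}, we may restrict $g$ to words satisfying (\ref{eq:light}). Multiplication by $hg'$ cannot increase the weight. Hence $\pi(h\cP_S)$ is spanned by words with fewer than $2^{n-j-s+1}$ ones on $Y_b$.

One of these words, say $f$, has $f_U(b)=1$. Its restriction to $Y_b$ has leading monomial $U$. By \textbf{Lemma 1}(b),
$$2^{n-j-|U|}\le\wt_{Y_b}(f)<2^{n-j-s+1}.$$
Thus $|T_{\ge j}|\ge|S_{\ge j}|$. Since $j$ was arbitrary, $S\preceq T$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem 2}]
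Put $j=n-k$ and $C=\pi(C(M))$. Let $H$ be the span of the $x_B$ with $B\subseteq[0,j-1]$ and $B\cup Q\in M$. Then $\dim H=K_Q(M)$. Since $B$ and $Q$ are disjoint, $Q'\preceq Q$ implies $B\cup Q'\preceq B\cup Q$. Hence $h\cP_Q\subseteq C(M)$ for every $h\in H$.

For $T\subseteq[j,n-1]$, define
$$H_T=\{h\in H:\ \pi(hg)_U=0\ \text{ for all } g\in\cP_Q,\ U>T\},$$
and define $H'_T$ in the same way with $U\ge T$. For the largest $T$ we have $H_T=H$. Also $H'_\emptyset=0$, since $1\in\cP_Q$, and every other $H'_T$ equals $H_{T'}$, where $T'$ immediately precedes $T$. So the numbers $d_T=\dim H_T-\dim H'_T$ sum to $K_Q(M)$.

If $h\in H_T\setminus H'_T$, the largest leading monomial in $\pi(h\cP_Q)$ has upper part $T$. As $Q\subseteq[j,n-1]$, \textbf{Lemma 3} gives $Q\preceq T$. So $d_T=0$ unless $Q\preceq T$, and it remains to prove
\begin{equation}\label{eq:dT}
\dim C_T\ge2^{-k-1}d_T.
\end{equation}

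List $\F^j$ as $b_1,\dots,b_m$. Let $H^{(r)}$ consist of the $h\in H_T$ such that $\pi(hg)_T$ vanishes at $b_1,\dots,b_r$ for all $g\in\cP_Q$. These spaces decrease from $H^{(0)}=H_T$ to $H^{(m)}=H'_T$. A member of $H^{(r-1)}$ that vanishes on the $2^k$ points of $\pi(Y_{b_r})$ belongs to $H^{(r)}$. So each step lowers the dimension by at most $2^k$, and at least $2^{-k}d_T$ steps are strict.

For each strict step, choose $h_r\in H^{(r-1)}\setminus H^{(r)}$. The functional $g\mapsto\pi(h_rg)_T(b_r)$ is nonzero, so it equals $1$ on half of $\cP_Q$. By averaging, a single $g$ gives the value $1$ for at least half of the strict steps. For these $r$, the word $\pi(h_rg)_T$ lies in $C_T$ and its first nonzero position is $b_r$. These words are linearly independent, which proves (\ref{eq:dT}).
\end{proof}

\subsection{Analysis on SC Decoding}

\begin{theo}
(a) Let $C(M)$ be a decreasing monomial code of dimension $K$. For every symmetric channel $W$ and every fixed permutation $\pi$,
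$$\Psc(\pi,W)\ \ge\ \max_{S\in M}P_e(W_S)\ \ge\ \frac1K\,\Psc(\mathrm{id},W).$$

(b) Let $C(M_n)$ be decreasing monomial codes of length $2^n$, let $\pi_n$ be any permutations, and let $0<\epsilon'<\epsilon<1$. On the binary erasure channel (BEC), if
$$\limsup_{n\to\infty}\Psc(\pi_n,\mathrm{BEC}(\epsilon))<\tfrac12,$$
then $\Psc(\mathrm{id},\mathrm{BEC}(\epsilon'))\to0$.
\end{theo}

We need a bound on what a decoder can do with one constituent code. The idea of comparing a constituent code with its synthetic channel is that of \cite[Prop. 1]{iu1}.

\begin{Le}
Let $C$ be a linear code of length $2^n$, $T\subseteq[n-k,n-1]$, $\kappa=\dim C_T$ and $m=2^{n-k}$. A successive list decoder of size $L$ for $C$ covers with probability at most
$$L\,2^{-\kappa}\big(1+\theta(W_T^{(k)})\big)^m.$$
\end{Le}
\begin{proof}
Let $i$ be the last step whose monomial has upper part $T$. The decoder covers only if its list at step $i$ contains the true prefix.

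Let $e$ be a word whose first $i$ coefficients vanish. Sending $f+e$ instead of $f$ amounts to applying the output symmetry of $W$ on the support of $e$. This leaves the metrics of all prefixes of length at most $i$ unchanged. We may therefore replace the coefficients after step $i$ by independent uniform bits.

Now condition on all $f_U$ with $U>T$. The word $f_T$ is then uniform on a coset of $C_T$. Given $f_T$, the outputs $y_b$ on the sets $Y_b$ are independent. Each $y_b$ is the output of a channel $V_b$ with input $f_T(b)$, formed by a polar transform of length $2^k$ whose earlier inputs are fixed and whose later inputs are uniform. By symmetry, $\theta(V_b)=\theta(W_T^{(k)})$ for all values of the fixed inputs. The list offers at most $L$ candidates for $f_T$. So it contains the true one with probability at most
$$2^{-\kappa}\sum_{y}L\prod_{b}\max_{u\in\F}V_b(y_b|u),$$
and (\ref{eq:theta}) completes the proof.
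\end{proof}

\begin{proof}[Proof of \textbf{Theorem 3}]
(a) Apply \textbf{Lemma 4} to $\pi(C(M))$ with $k=n$, $L=1$ and $T\in M^\pi$. It gives $\Psc(\pi,W)\ge P_e(W_T)$. The first inequality now follows from \textbf{Theorem 1} and degradation. The second follows from the union bound $\Psc(\mathrm{id},W)\le\sum_{S\in M}P_e(W_S)$ \cite{arikan}.

(b) Let $Z_S(p)$ be the erasure probability of the synthetic channel of $S$ for $\mathrm{BEC}(p)$. Its bit error probability is $Z_S(p)/2$. By (a), there is $\delta>0$ such that $Z_S(\epsilon)\le1-\delta$ for all $S\in M_n$ and all large $n$. Put $\psi(z)=\ln\frac{z}{1-z}$ and
$$\Delta_S=\psi(Z_S(\epsilon))-\psi(Z_S(\epsilon')).$$
Then $Z_S(\epsilon')\le\delta^{-1}e^{-\Delta_S}$ for $S\in M_n$. It suffices to show that the sum of $e^{-\Delta_S}$ over all $2^n$ monomials tends to zero.

First we bound every $\Delta_S$. We use the inequality behind the sharp threshold theorem of \cite{fk}, which was applied to codes in \cite{kudekar}. If an increasing event on $N$ independent Bernoulli($p$) bits is invariant under a transitive group, then its probability $\mu(p)$ satisfies $\mu'\ge c_0\,\mu(1-\mu)\log_2N$, with an absolute constant $c_0>0$. The coefficient of $S$ is erased exactly when the erased positions contain the support of a word with leading monomial $S$. This event is increasing and invariant under translations of $\F^n$. Integration gives
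$$\Delta_S\ge c_0(\epsilon-\epsilon')n.$$

Next we show that most $\Delta_S$ are larger. Follow the difference of the two values of $\psi$ through the polarization tree. We have
$$\frac{d\psi(z^2)}{d\psi(z)}=\frac{2}{1+z},\qquad\frac{d\psi(2z-z^2)}{d\psi(z)}=\frac{2}{2-z}.$$
Both derivatives are at least $1$, and their sum is at least $8/3$. So no step decreases the difference, and at each node we can mark one of the two steps that multiplies it by at least $4/3$. Choose an integer $r=O(\log n)$ with $(4/3)^r(\psi(\epsilon)-\psi(\epsilon'))\ge n$. At most $(n+1)^r$ paths have fewer than $r$ marked steps, and all other paths have $\Delta_S\ge n$. Hence
$$\sum_Se^{-\Delta_S}\le(n+1)^re^{-c_0(\epsilon-\epsilon')n}+2^ne^{-n}\to0.$$
\end{proof}

\subsection{Analysis on Ensembles}
Fix $W$. Let $G_n=\{S:Z(W_S)\le2^{-N^{1/3}}\}$ be the information set of a capacity-achieving polar code for $W$, and put
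$$E(M)=|M\setminus G_n|.$$

\begin{theo}
Let $W$ be a symmetric channel and let $C(M)$ be a decreasing monomial code of length $N=2^n$.

(a) In the natural order, some successive list decoder of size $2^{E(M)}$ covers with probability at least $1-N2^{-N^{1/3}}$.

(b) For every $\eta>0$ there are $c>0$ and $n_0$, depending only on $W$ and $\eta$, with the following property. If $n\ge n_0$ and $E(M)\ge\eta N$, then every ensemble of size $L$, with arbitrary fixed permutations, covers with probability at most $L\,2^{-cN}$.
\end{theo}

So for a sequence of decreasing codes, ensembles of size $2^{o(N)}$ can cover with probability bounded away from zero if and only if $E(M_n)=o(N)$. In that case one decoder of size $2^{o(N)}$, in the natural order, covers with probability tending to one.

\begin{proof}
(a) At a monomial of $M\setminus G_n$, keep both extensions of every prefix. At a monomial of $M\cap G_n$, keep for each prefix the extension of larger metric, breaking ties by a fair coin. The true prefix is lost with probability at most $\sum_{S\in M\cap G_n}P_e(W_S)\le N2^{-N^{1/3}}$.

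(b) For a fixed depth $k$, we identify an upper part $Q$ with its sequence of $k$ signs, so that $W_Q^{(k)}$ does not depend on $n$. Put $m=2^{n-k}$. Applying \cite{at} to $W_Q^{(k)}$ gives
\begin{equation}\label{eq:good}
K_Q(G_n)/m\to I(W_Q^{(k)})\quad\text{as }n\to\infty.
\end{equation}

Let $\cB$ be the set of $Q$ with $Z(W_Q^{(k)})\ge1-2^{-2^{k/3}}$. As $k\to\infty$, the fraction $2^{-k}|\cB|$ tends to $1-I(W)$, which is also the average of $1-I(W_Q^{(k)})$ over all $Q$. By (\ref{eq:ineq}), both $I$ and $\theta$ are doubly exponentially small on $\cB$. So we can fix $k$ such that
\begin{gather*}
2^{-k}\sum_{Q\notin\cB}\big(1-I(W_Q^{(k)})\big)<\eta/2,\\
\theta(W_Q^{(k)})\le\eta\,2^{-2k-4}\quad\text{for all }Q\in\cB.
\end{gather*}
By (\ref{eq:good}), for large $n$ at most $\eta N/2$ monomials outside $G_n$ have their upper part outside $\cB$. So at least $\eta N/2$ monomials of $M$ have their upper part in $\cB$, and some $Q\in\cB$ has $K_Q(M)\ge\eta m/2$.

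Consider a decoder of the ensemble, with permutation $\pi_t$ and list size $L_t$. By \textbf{Theorem 2}, some $T\succeq Q$ has
$$K_T(M^{\pi_t})\ge\eta m\,2^{-2k-2}.$$
By degradation, $\theta(W_T^{(k)})\le\eta\,2^{-2k-4}$. Since $1+\theta\le2^{2\theta}$, \textbf{Lemma 4} shows that this decoder covers with probability at most $L_t2^{-\eta m2^{-2k-3}}$. Summing over $t$ gives the result with $c=\eta\,2^{-3k-3}$.
\end{proof}

Finally we return to the BLTA group. By \cite{li}, the affine automorphisms of $C(M)$ are exactly the invertible maps $\bm{A}x+\bm{b}$ with $\bm{A}=(a_{p,q})$ block lower triangular, for a block structure determined by $M$. The set $M$ is invariant under permutations of the variables within each block. The next result shows that the conflict between symmetry and reliability found in \cite{iu1,iu2} cannot be removed by reordering the coordinates.

\begin{cor}
Let $W$ be symmetric with $0<I(W)<1$, and let $C(M_n)$ be decreasing monomial codes whose rates tend to $R>0$. Assume one of the following.
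\begin{enumerate}
\item The size of the last BLTA block tends to infinity, as it does for RM codes.
\item $R=I(W)$, and there is a constant $k_0$ such that each code has an affine automorphism with $a_{p,q}=1$ for some $p<q$ with $q\ge n-k_0$.
\end{enumerate}
Then there is $c>0$ such that, for all large $n$, every ensemble of size $L$ covers with probability at most $L\,2^{-cN}$.
\end{cor}
\begin{proof}
By \textbf{Theorem 4}, it suffices to exclude that $E(M_n)=o(N)$ along a subsequence. On such a subsequence, (\ref{eq:good}) gives, for every fixed $k$ and $Q$,
\begin{equation}\label{eq:rate}
\limsup K_Q(M_n)/2^{n-k}\le I(W_Q^{(k)}).
\end{equation}

\emph{Case 1}: Let $s$ be the size of the last block, and take $Q=[n-k,n-1]$. Once the part of $S$ outside the last block is fixed, $S\in M_n$ holds exactly when the number of indices of $S$ in that block is below some threshold. For uniform $S$ this number is binomial, and takes each value with probability at most $1/\sqrt s$. Replacing $S$ by $S\cup Q$ raises it by at most $k$. Hence, once $s\ge k$,
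$$K_Q(M_n)/2^{n-k}\ge|M_n|/N-k/\sqrt s\to R.$$
On the other hand, $I(W_Q^{(k)})\le\theta(W)^{2^k}$ by (\ref{eq:theta}) and (\ref{eq:ineq}), and $\theta(W)<1$. For large $k$ this contradicts (\ref{eq:rate}).

\emph{Case 2}: The average over $Q$ of $K_Q(M_n)/2^{n-k}$ tends to $I(W)$. So (\ref{eq:rate}) forces $K_Q(M_n)/2^{n-k}\to I(W_Q^{(k)})$ for every $Q$. Pass to a subsequence on which $n-q$ is constant, and take $k=n-q+1$. The indices $q-1$ and $q$ lie in one block, so $K_{\{q\}}(M_n)=K_{\{q-1\}}(M_n)$. It follows that $I(V^{-+})=I(V^{+-})$, where $V$ is obtained from $W$ by $k-2$ plus steps. Note that $0<Z(V)<1$.

To see that this equality is impossible, send $u+u_0x_0+u_1x_1+u_{01}x_0x_1$, with uniform coefficients, through four copies of $V$, and call the output $y$. Exchanging $x_0$ and $x_1$ shows that
$$I(V^{+-})-I(V^{-+})=I(u_0;u_1\mid y,u_{01}).$$
Suppose $V$ has an output with likelihood ratio $t\notin\{0,1,\infty\}$. If $u_{01}=0$ and this output occurs four times, the posterior of $(u_0,u_1)$ is proportional to $(1+t^4,2t^2,2t^2,2t^2)$, which is not a product distribution. Otherwise $V$ is a nontrivial erasure channel, and erasing exactly the points $(0,1)$ and $(1,0)$ reveals $u_0+u_1$ but not $u_0$. In both cases the conditional mutual information is positive, a contradiction.
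\end{proof}

\section{Conclusion}
We proved that no coordinate permutation improves the worst information bit of a decreasing monomial code. For these codes on symmetric channels, a fixed permutation gains at most a factor $K$ in SC error probability and nothing in the erasure threshold, and an ensemble of fixed permutations cannot make an exponential list requirement subexponential.

We do not know whether the factor $K$ in Theorem 3 can be replaced by $1$, or whether the factor $2^{-k-1}$ in Theorem 2 can be removed. Permutations selected from the received word, as in \cite{hashemi}, fall under Theorem 4 only if the whole pool of possible permutations is counted in the size of the ensemble.

\end{document}
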